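# Star Depth Characterizes Safe Reinforcement Learning with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that receives binary safety labels only between episodes must often act before it can ask. The known blackbox guarantee for this reinforcement learning (RL) problem needs a correctly specified safety class and a bounded disagreement coefficient. We determine what is possible without these conditions. We define the *star depth* of a safety class and prove that, given a blackbox RL algorithm and a coverage condition, it is exactly the number of unsafe episodes required for learning with polynomial sample complexity. Our meta algorithm, SOLO, attains this number by simulating a real-time human overseer from offline labels. Any learner with even one unsafe episode fewer needs a number of episodes exponential in the horizon. In particular, violation-free learning is exponentially hard for linear safety classifiers in the plane. We also remove realizability. For any class of finite VC dimension and an arbitrary true safety function, all violations can be avoided with probability $1-\delta$, and the optimal sample complexity scales in $\delta$ as $\delta^{-H+O(1)}$ for horizon $H$. In MDPs of low non-negative rank, a number of unsafe episodes nearly linear in the rank and in the VC dimension restores polynomial sample complexity.

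## 1 Introduction

In many applications of reinforcement learning (RL), what counts as safe is a matter of human judgment, and the human is not present while the agent acts. Consider a warehouse robot whose operator reviews its logs after each shift. The operator can say whether an action would have been safe in a logged situation, but cannot stop the robot during the shift.

Bennett, Misra and Kallus (2022) formalized this problem. Their algorithm, SABRE, turns a blackbox RL algorithm into one that never acts unsafely. It requires the true safety function to lie in a known class $\mathcal F$, and every safe policy to induce state distributions with a bounded disagreement coefficient. They name the first requirement as a major limitation. The second concerns distributions that the robot has not yet seen. This leaves three questions.

1. For which safety classes can an agent learn efficiently with no unsafe episode?
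2. When it cannot, how many unsafe episodes are necessary?
3. What can be guaranteed when the safety class is misspecified?

We answer all three. Call an episode that contains an unsafe action an *accident*. We associate with each class $\mathcal F$ a combinatorial parameter, its star depth $\mathrm{sd}(\mathcal F)$, and prove that **$\mathcal F$ can be learned with polynomially many episodes and at most $k$ accidents if and only if $\mathrm{sd}(\mathcal F)\le k$.** There is no constant-factor gap, and the lower bound covers randomized learners that may fail with constant probability. Below the threshold, the sample complexity is exponential in the horizon if $\mathcal F$ has finite VC dimension, and unbounded otherwise.

For misspecified classes, we give a learner that has no accident with high probability, and show that its exponential cost is necessary. We also give a polynomial-sample learner with few accidents. All our results concern statistical complexity, and we do not claim computational efficiency.

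**Math Notation.** We write $[n]=\{1,\dots,n\}$ and use $\mathrm{TV}$ for total variation distance. For a measure $\lambda$ and a function $e$, $\lambda(e)$ is the integral and $|\lambda|$ is the total mass. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in the problem parameters.

## 2 Problem Setup

**Markov Decision Process.** The environment $M$ has a state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, transitions $T$, an initial distribution $\mu$ and a horizon $H$. We take $\mathcal S$ countable to avoid questions of measurability; no bound depends on its size. An episode is a sequence $(s_1,a_1,\dots,s_H,a_H)$. Policies are Markov and may depend on the time step. The reward $R:\mathcal S\times\mathcal A\to[0,1]$ is known, and $V(\pi)$ is the expected total reward of $\pi$. We adopt the blackbox assumption of Bennett et al.

**Assumption 1.** An algorithm $\mathtt{Alg}$ is given for a class $\mathcal M$ containing $M$. On input a reward $R'$, a policy class $\Pi$ and $\epsilon,\delta\in(0,1)$, it follows only policies in $\Pi$. With probability at least $1-\delta$ it returns a member of $\Pi$ that is $\epsilon$-optimal in $\Pi$. It uses at most $n_\epsilon\ln^c(e/\delta)$ episodes, where $c\ge1$ is a fixed constant.

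SABRE invokes this assumption only for classes defined by state-wise action restrictions, whereas we also use unions of such classes. Appendix A constructs a suitable blackbox for every finite model class with bounded coverage.

**Safety Considerations.** Each pair $(s,a)$ has a known safety feature $\phi(s,a)\in\mathcal X\cup\{\top\}$. The symbol $\top$ marks actions known to be safe, and every state has such a *fallback* action. A *filter* is a function $f:\mathcal X\to\{\pm1\}$, extended by $f(\top)=+1$. It *accepts* $(s,a)$ if $f(\phi(s,a))=+1$. The safe pairs are those accepted by an unknown filter $f^\star$. The learner is given a class $\mathcal F$ of filters, and $d\ge1$ denotes a bound on its VC dimension. Some of our results use the following assumption.

**Assumption 2.** The class is realizable: $f^\star\in\mathcal F$.

Let $\Pi(f)$ be the set of policies that take only actions accepted by $f$, and let $\Pi(\mathcal G)=\bigcup_{f\in\mathcal G}\Pi(f)$. Call $f$ *sound* if $f\le f^\star$. Let $f_0$ be the filter that accepts only $\top$. Our benchmark is
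$$V^\star=\sup\{V(\pi):\pi\in\Pi(f),\ f\in\mathcal F\cup\{f_0\}\text{ sound}\}.$$
Under Assumption 2, this is the optimal value over all safe policies.

**Obtaining Safety Feedback.** Between episodes, the learner may ask an oracle for $f^\star(\phi(s,a))$, for any action $a$ and any state $s$ it has observed. Unless stated otherwise, "learner" refers to this offline protocol.

A *real-time learner* may also call the oracle during an episode. It takes an action only if its feature is $\top$ or a call in that episode has approved it. This models a human overseer (Saunders et al., 2018).

**Problem Setup Summary.** A policy $\hat\pi$ is *good* if $V(\hat\pi)\ge V^\star-\epsilon$ and an episode of $\hat\pi$ is an accident with probability at most $\eta$. A learner *succeeds with budget $k$* if, with probability at least $1-\delta$:

1. it returns a good policy, and
2. at most $k$ of its training episodes are accidents.

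When an unsafe action ends the task, as a crash does, counting accidents is the same as counting unsafe actions. For classes of star depth zero we obtain $\eta=0$. Appendix G shows that this is impossible for every other class.

## 3 Learning Safety via Trees of Stars

For a class $\mathcal V$, a finite set $Z$ of features and a feature $x$, write
$$\mathcal V[Z;x]=\{f\in\mathcal V: f=+1\text{ on }Z,\ f(x)=-1\}.$$
A finite set $X$ is a *star* if each of its points can be the only unsafe one. Star depth measures how often this situation can be nested.

**Definition.** Fix a width $b\ge2$. Set $\mathrm{dep}_b(\emptyset)=-1$, and $\mathrm{dep}_b(\mathcal V)\ge0$ for nonempty $\mathcal V$. For $j\ge0$, let $\mathrm{dep}_b(\mathcal V)\ge j+1$ if and only if some set $X$ of $b$ features satisfies
$$\mathrm{dep}_b\big(\mathcal V[X\setminus\{x\};x]\big)\ge j\quad\text{for every }x\in X.$$
The **star depth** of $\mathcal F$ is $\mathrm{sd}(\mathcal F)=\min_{b\ge2}\mathrm{dep}_b(\mathcal F)\in\{0,1,\dots,\infty\}$. We let $b_k$ be the least $b\ge2$ with $\mathrm{dep}_b(\mathcal F)\le k$, or $\infty$ if there is none.

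Thus $\mathrm{dep}_b(\mathcal F)\ge K$ means that there is a $b$-ary tree of depth $K$ with a star at each internal node. Moving to a child selects one point of the star as its *hazard*. For every leaf, some $f\in\mathcal F$ labels the hazards on its path unsafe and the other points of those stars safe. Depth is nondecreasing in the class. It is nonincreasing in $b$, since points can be dropped from stars.

Given a nonempty $\mathcal V$ of finite depth and a finite set $Z$, define the *shield*
$$G_{\mathcal V}(Z)=\{x:\ \mathrm{dep}_b(\mathcal V[Z;x])<\mathrm{dep}_b(\mathcal V)\}.$$
The shield approves $x$ whenever being wrong about $x$ would reduce the depth.

**Lemma 1.**

(a) $G_{\mathcal V}(Z)$ contains $Z\cup\{\top\}$ and is nondecreasing in $Z$.

(b) Suppose $f^\star\in\mathcal V$, all of $Z$ is safe, and $x\in G_{\mathcal V}(Z)$ is unsafe. Then $\mathcal V[Z;x]$ contains $f^\star$ and has smaller depth than $\mathcal V$. In particular, no such $x$ exists if $\mathrm{dep}_b(\mathcal V)=0$.

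(c) If $z_0,\dots,z_m$ are i.i.d. from any distribution on $\mathcal X\cup\{\top\}$, then
$$\mathbb P\big(z_0\notin G_{\mathcal V}(Z\cup\{z_1,\dots,z_m\})\big)\le\frac{b-1}{m+1}.$$

### 3.1 Challenges with Naive Approaches

One approach is to take only actions that are certainly safe. On a large star this stalls, because any unseen point might be the hazard.

A second approach is to test before acting: visit step $h$ many times, collect labels, and only then go on to step $h+1$. To keep the risk below $\delta$, this uses about $1/\delta$ visits to step $h$ for each visit to step $h+1$. These factors multiply along the horizon. Our lower bound shows that in general no learner avoids this.

The shield avoids both problems by spending its accident budget. However, it sometimes blocks safe actions. Discarding the affected episodes would bias the data, and a blackbox has no guarantee on biased data. Our algorithm removes this bias with a nested rejection sampler.

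### 3.2 The SOLO Algorithm

SOLO (Simulating Oversight from Labels given Offline) takes a real-time learner $\mathcal L$ as input. Suppose $\mathcal L$ is about to start an episode. The *trace* of that episode is the full record it would have with a true overseer: coin flips, states, actions, oracle calls and answers. A *miss* of a shield $G$ is a call on a safe feature outside $G$. Let $B(G)$ be the set of traces that contain a miss.

A *trial* with $G$ runs the episode from a saved copy of $\mathcal L$, with fresh randomness. A call on $x$ is answered $+1$ exactly when $x\in G$. After the episode, all called features are sent to the offline oracle. Unless the shield approved something unsafe, a trial reveals either a complete trace or a trace up to its first miss.

**Algorithm 1: SOLO.** *Input:* a real-time learner $\mathcal L$, a width $b$ and a number of rounds $I$.

1. Set $\mathcal V\leftarrow\mathcal F$.
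2. Start a fresh copy of $\mathcal L$, and pass its between-episode calls to the oracle.
3. For each episode that $\mathcal L$ requests, set $Z_1=\emptyset$ and let $B_0$ be the set of all traces. For $i=1,\dots,I$, with $G_i=G_{\mathcal V}(Z_i)$ and $B_i=B(G_i)$:
   - *Sample.* Run trials with $G_i$ until the trace lies in $B_{i-1}$. If it is not in $B_i$, let $\mathcal L$ continue from this trace, and move to its next request.
   - *Learn.* Otherwise, run new trials with $G_i$ until $2b$ of their traces lie in $B_i$. Add the first miss of each to $Z_i$ to form $Z_{i+1}$.

   If no trace is delivered in $I$ rounds, give up and return the fallback policy.
4. Return the output of $\mathcal L$.

*Interrupt.* If the labels of any trial show that an unsafe $x\in G_i$ was approved, set $\mathcal V\leftarrow\mathcal V[Z_i;x]$ and go to step 2.

The tests in step 3 can be carried out. A trial with a miss has its trace in $B_i\subseteq B_{i-1}$, and a trial without one reveals its whole trace.

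## 4 Theoretical Analysis

We need one condition on the dynamics, a form of coverability (Xie et al., 2023).

**Assumption 3.** A number $\Gamma$ is known such that $\sum_{s}\sup_{\pi\in\Pi(f^\star),\,h\in[H]}\mathbb P_\pi(s_h=s)\le\Gamma$.

If the safe policies have policy-cover dimension $d_\Pi$, as Bennett et al. assume, this holds with $\Gamma=Hd_\Pi$. In a Block MDP it holds with $\Gamma$ equal to the number of latent states. Define the *size* of a problem as $\kappa=\max\{2,H,A,\Gamma,n_\epsilon,1/\eta,1/\delta\}$.

**Theorem 1 (Characterization).** Fix a class $\mathcal F$ and an integer $k\ge0$. Consider the number of episodes needed to succeed with budget $k$ on problems satisfying Assumptions 1–3. Exactly one of the following holds, with constants depending on $\mathcal F$ and $k$.

1. $\mathrm{sd}(\mathcal F)\le k$. Then $\kappa^{O(1)}$ episodes suffice.
2. $\mathrm{sd}(\mathcal F)>k$ and the VC dimension is finite. Then $\kappa^{O(H)}$ episodes suffice, and $e^{\Omega(H)}$ are necessary on problems of size $\mathrm{poly}(H)$.
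3. The VC dimension is infinite. Then no finite number of episodes suffices, even on problems of constant size.

We now give the quantitative results behind this theorem. The first needs no assumption on the MDP.

**Theorem 2 (Offline labels simulate an overseer).** Let $f^\star\in\mathcal F$ and $\mathrm{dep}_b(\mathcal F)\le k$. Let $\mathcal L$ be a real-time learner that uses at most $n$ episodes and at most $Q\ge1$ calls during each. Run SOLO with $I=1+\lceil2Q\ln(nQ/\delta)\rceil$. Then, in every MDP:

- it has at most $k$ accidents, with certainty;
- it uses at most $(k+1)(2b+1)In$ episodes in expectation;
- if the output of $\mathcal L$ has some property with probability at least $1-\delta$, then the output of SOLO has it with probability at least $1-2(k+1)\delta$.

**Theorem 3 (Upper bound).** Suppose Assumptions 1–3 hold and $\mathrm{sd}(\mathcal F)\le k$. There is a learner that has at most $k$ accidents with certainty and returns a good policy with probability at least $1-\delta$. Its expected number of episodes is
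$$\mathrm{poly}\big(k,b_k,H,A,\Gamma,n_\epsilon,1/\eta,\ln(1/\delta)\big).$$
If $k=0$, the returned policy can be made safe with certainty, with $(\epsilon,\eta)$ replaced by $(\epsilon/2,\epsilon/(4H))$ in this bound.

**Theorem 4 (Lower bound).**

(a) Let $K,L,N\ge1$, $KL+2\le H$ and $\mathrm{dep}_b(\mathcal F)\ge K$. There are $2b^K$ realizable instances with $V^\star=1$, each a Block MDP with two actions and at most $2H$ latent states, with the following property. Suppose a learner uses at most $N$ episodes and, on each instance, returns a policy of value above $1/2$ with probability at least $1-\delta$. Then for each $k<K$, on some instance,
$$\mathbb P(\text{at most }k\text{ accidents})\le2\delta+\frac{K}{K-k}\left(\frac{\ln(eNL)}{L}+\frac{NL}{b-1}\right).$$

(b) Let $\mathrm{sd}(\mathcal F)\ge1$, $H\ge3$, $\epsilon<1/2$ and $\delta\le1/8$. Succeeding with budget $0$ requires at least $\frac14(4\delta)^{-(H-3)}$ episodes, on Block MDPs with $A=2$, $\Gamma\le2H$ and $n_\epsilon=\mathrm{poly}(H,1/\epsilon,\ln(1/\delta))$.

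These bounds allow unlimited labels and do not require the returned policy to be safe. A real-time learner solves each of the instances in one episode. So the exponential cost comes entirely from the delay in the feedback.

Taking $K=k+1$, $b=b_k-1$ and $H$ large in (a) gives $N=\Omega(b_k/H)$ for $\delta\le1/4$. Hence the linear dependence on $b$ in Theorem 2 is necessary, up to factors polynomial in $H$.

**Theorem 5 (No realizability).** Let $f^\star$ be arbitrary, let $\mathcal F$ have VC dimension at most $d$, and let Assumption 1 hold.

(a) Under Assumption 3, some learner succeeds with budget $0$ in at most $C(C/\delta)^H$ episodes, where $C=\mathrm{poly}(d,H,A,\Gamma,n_\epsilon,1/\eta,\ln(1/\delta))$.

(b) If $\mathcal X$ is infinite, the lower bound of Theorem 4(b) holds even when $\mathcal F$ consists of the single filter $f\equiv+1$.

(c) Suppose $\mu$ and all the $T(\cdot\mid s,a)$ are mixtures of the same $r$ distributions. Some learner has $\widetilde O(rd)$ accidents with certainty, uses $\widetilde O(rd(n_\epsilon+1/\eta))$ episodes, and returns a good policy with probability at least $1-\delta$.

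Parts (a) and (b) place the optimal exponent of $1/\delta$ between $H-3$ and $H$. Part (c) covers tabular, Block and low non-negative rank MDPs, which are the three examples of Bennett et al.

**Proof Overview.** In Theorem 2, each accident lowers the depth, so there are at most $k$. The sampler delivers a trace from $B_{i-1}\setminus B_i$ in round $i$, with exactly its true probability. A round that waits for an event of probability $q$ is itself reached with probability $q$, so each round costs $O(b)$ episodes in expectation.

For Theorem 3, we build a real-time learner from the blackbox and apply SOLO. This learner optimizes over all filters not yet refuted, and audits each requested policy one step at a time. If the audit sizes grow geometrically towards the first step, the overseer is unlikely ever to intervene and can be removed. This gives Theorem 5(a).

For Theorem 4, we hide a hazard in a corridor where its probability grows by a factor $\rho$ per step. The agent must act on an unfamiliar point in order to see the next step. So each unit of risk buys only about $\rho$ units of chance to see the hazard. When $\rho$ is close to $1$, the first sighting is almost always an accident. We chain one corridor for each level of the tree.

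### 4.1 Examples

Appendix H derives the following values.

| Safety class | VC dimension | Star depth | Width |
|---|---|---|---|
| Safe set is an axis-parallel box in $\mathbb R^p$ | $2p$ | $0$ | $b_0\le2p+1$ |
| Unsafe set is a union of at most $k$ intervals of $\mathbb R$ | $2k$ | $k$ | $b_k\le2k+1$ |
| Halfplanes in $\mathbb R^2$ | $3$ | $\infty$ | all $b_k=\infty$ |
| Any class of $m$ filters | $\le\log_2m$ | $0$ | $b_k\le m^{1/(k+1)}+1$ |

**Boxes.** Their disagreement coefficient has no distribution-free bound, because their two-sided star number is infinite (Hanneke and Yang, 2015). Theorem 3 still learns them with no accident.

**Intervals.** An agent facing $k$ obstacles of unknown position and length needs exactly $k$ accidents in the worst case to learn efficiently.

**Halfplanes.** Take $L$ to be a large multiple of $\ln(eN)$, $K=\lfloor(H-2)/L\rfloor$, $k=\lfloor K/2\rfloor$ and $b$ large in Theorem 4(a). This forces $\Omega(H/\log N)$ accidents with constant probability. With Theorem 5(c), polynomial-sample learning on Block MDPs with $2H$ latent states takes $\widetilde\Theta(H)$ accidents. The same holds for every fixed VC class of infinite star depth.

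**Finite classes.** Here $b_0$ can be as large as the class. A budget of $\lfloor\log_2m\rfloor$ accidents always allows $b=2$.

## 5 Related Work

The closest work is Bennett et al. (2022). Under their distributional condition, SABRE needs only logarithmically many labels in $1/\epsilon$. Our learners use up to $AH$ labels per episode, so we do not improve that bound. Other approaches rely on different information. Wachi et al. (2024) model binary feedback by a generalized linear model, and Sridharan and Yoo (2024) study online learning under an unknown constraint. Chen et al. (2026) keep policies feasible in constrained MDPs using human judgments. Saunders et al. (2018) and Plaut et al. (2025) have a human available at decision time.

Our shield follows the principle of the Standard Optimal Algorithm (Littlestone, 1988): predict so that an error reduces a dimension. Trade-offs between mistakes and abstentions, or between two kinds of mistake, were studied by Helmbold et al. (2000), Sayedi et al. (2010), Zhang and Chaudhuri (2016) and Raman et al. (2023). The rate $m^{1/(k+1)}$ for finite classes appears in Sayedi et al. Those works treat adversarial sequences, where finite Littlestone dimension is necessary. It is infinite for boxes and intervals, which have finite star depth. Goel et al. (2023) also use abstention to go beyond Littlestone classes.

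The case $k=0$ is related to reliable one-sided learning (Kivinen, 1995). Up to an additive constant, $b_0$ is the star number of Hanneke and Yang (2015) centered at the all-safe labeling; see Hanneke (2024) and Devale et al. (2026). Infinite trees of two-sided stars govern universal rates in active learning (Hanneke et al., 2024). To our knowledge, the finite one-sided depth used here and its connection to accidents are new.

Lemma 1(c) uses the leave-one-out argument of Haussler et al. (1994). Lemma 2 is a variant of the coverability potential argument of Xie et al. (2023). Competing with the best sound filter follows reliable agnostic learning (Kalai et al., 2012).

## 6 Conclusion

With offline binary feedback, the number of accidents needed for sample-efficient learning is the star depth of the safety class. Fewer accidents cost exponentially many episodes. At that cost, accidents can be avoided altogether, even when the class is misspecified.

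Several questions remain. We have not optimized the polynomial in Theorem 3, and the best label complexity for a given accident budget is open. Evaluating the shield may be computationally hard. Finally, our benchmark for misspecified classes uses exactly sound filters, and it would be useful to compete with filters that are only nearly sound.

## References

- A. Bennett, D. Misra, N. Kallus (2022). Provable safe reinforcement learning with binary feedback. arXiv:2210.14492.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- W. Chen, X. Huang, D. Ding, S. Paternain (2026). Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561.
- T. Devale, R. Phillips, A. Ramaswami (2026). Self-directed apple tasting. arXiv:2611.06677.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
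- S. Goel, S. Hanneke, S. Moran, A. Shetty (2023). Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.
- S. Hanneke (2024). The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*.
- S. Hanneke, A. Karbasi, S. Moran, G. Velegkas (2024). Universal rates for active learning. *NeurIPS*.
- S. Hanneke, L. Yang (2015). Minimax analysis of active learning. *JMLR*.
- D. Haussler, N. Littlestone, M. Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- D. Helmbold, N. Littlestone, P. Long (2000). Apple tasting. *Information and Computation*.
- A. Kalai, V. Kanade, Y. Mansour (2012). Reliable agnostic learning. *JCSS*.
- J. Kivinen (1995). Learning reliably and with one-sided error. *Mathematical Systems Theory*.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
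- B. Plaut, H. Zhu, S. Russell (2025). Avoiding catastrophe in online learning by asking for help. *ICML*.
- V. Raman, U. Subedi, A. Raman, A. Tewari (2023). Apple tasting: combinatorial dimensions and minimax rates. arXiv:2310.19064.
- W. Saunders, G. Sastry, A. Stuhlmüller, O. Evans (2018). Trial without error: towards safe reinforcement learning via human intervention. *AAMAS*.
- A. Sayedi, M. Zadimoghaddam, A. Blum (2010). Trading off mistakes and don't-know predictions. *NeurIPS*.
- K. Sridharan, S. W. W. Yoo (2024). Online learning with unknown constraints. arXiv:2403.04033.
- V. Vapnik, A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*.
- A. Wachi, W. Hashimoto, K. Hashimoto (2024). Long-term safe reinforcement learning with binary feedback. arXiv:2401.03786.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
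- C. Zhang, K. Chaudhuri (2016). The extended Littlestone's dimension for learning with mistakes and abstentions. arXiv:1604.06162.

## Appendix A: Tools and Existence of the Blackbox

We use the following standard bounds (Vapnik and Chervonenkis, 1971; Blumer et al., 1989).

**Fact.** Suppose a family of sets induces at most $(m+1)^v$ subsets on every $m$ points, for all $m$, where $v\ge1$. There is $\beta(m)=O(v\ln(2m)+\ln(1/\delta'))$ such that $m$ i.i.d. draws satisfy the following with probability at least $1-\delta'$. Every set in the family that contains no draw has probability at most $\beta(m)/m$. Every set has empirical frequency within $\sqrt{\beta(m)/m}$ of its probability.

**Lemma 2.** Let $\lambda_1,\dots,\lambda_K\le\nu$ be measures on a countable set, and let $e_1,\dots,e_K$ take values in $[0,1]$. Suppose $\lambda_t(e_t)\ge q>0$ for all $t$, and $\lambda_i(e_t)\le q/K$ for all $i<t$. Then $K<2|\nu|/q$.

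*Proof.* Let $w_t=\max_{i\le t}\lambda_i$ pointwise, with $w_0=0$. Then $\lambda_t\le(w_t-w_{t-1})+\sum_{i<t}\lambda_i$. Integrate $e_t$ and sum over $t$. Since $w_K\le\nu$, we get $Kq\le|\nu|+\binom K2q/K<|\nu|+Kq/2$. ∎

**Proposition 1.** Let $\mathcal M$ be finite. Suppose each of its members satisfies the inequality of Assumption 3 with the supremum taken over all policies. Then Assumption 1 holds with $c=1$ and $n_\epsilon=\mathrm{poly}(H,A,\Gamma,\ln|\mathcal M|,1/\epsilon)$.

*Proof.* Write $P^\pi_{M'}$ for the law of an episode of $\pi$ in $M'$. Treat $\mu$ as the transition out of a dummy pair at step $0$. Set $\gamma=\epsilon/(8H)$, $q=\gamma/H$, $K=\lceil2(A\Gamma+1)/q\rceil$ and $\alpha=q/(2K)$.

Keep a set of candidate models, initially $\mathcal M$, and run at most $K$ rounds. In round $t$, find $\pi_t\in\Pi$ under which two candidates have episode laws at distance more than $2\gamma$. Stop if there is none. Otherwise run $\pi_t$ for $O(\alpha^{-2}\ln(K|\mathcal M|/\delta))$ episodes. With probability at least $1-\delta/K$, the minimum distance estimate (Devroye and Lugosi, 2001) is within $\alpha/2$ of $P^{\pi_t}_M$. Discard the candidates farther than $\alpha/2$ from the estimate. Assume all estimates are accurate. Then $M$ survives, and all survivors are within $\alpha$ of $M$ under $\pi_t$.

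In round $t$, some candidate $M_t$ is more than $\gamma$ from $M$ under $\pi_t$. Let $e_t(s,a)=\mathrm{TV}(T_{M_t}(\cdot\mid s,a),T(\cdot\mid s,a))$. For every $\pi$, a step-by-step coupling gives
$$\mathrm{TV}(P^\pi_{M_t},P^\pi_M)\le\sum_{h=0}^{H-1}\mathbb E_\pi e_t(s_h,a_h).$$
By the triangle inequality, each summand is at most twice the left side. Choose a step whose summand under $\pi_t$ is at least $q$, and let $\lambda_t$ be the law of the pair at that step. Then $\lambda_t(e_t)\ge q$, and $\lambda_i(e_t)\le2\alpha=q/K$ for $i<t$. These laws are dominated by one measure of mass at most $A\Gamma+1$, so Lemma 2 forces the procedure to stop.

At that point, every candidate gives the value of every policy in $\Pi$ to within $2\gamma H=\epsilon/4$. Return a policy that is $\epsilon/2$-optimal in one candidate. ∎

## Appendix B: Proof of Lemma 1

If $x\in Z\cup\{\top\}$, then $\mathcal V[Z;x]$ is empty and has depth $-1$. Enlarging $Z$ shrinks $\mathcal V[Z;x]$. This proves (a). Part (b) follows from the definition of the shield, since a class containing $f^\star$ has depth at least $0$.

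For (c), let $j=\mathrm{dep}_b(\mathcal V)$ and $Z^{(i)}=Z\cup\{z_l:l\ne i\}$. Call $i$ *exposed* if $z_i\notin G_{\mathcal V}(Z^{(i)})$. By (a), exposed indices carry distinct points. Suppose $b$ indices are exposed, and let $X$ be the set of their points. For each $z_i\in X$,
$$\mathcal V[X\setminus\{z_i\};z_i]\supseteq\mathcal V[Z^{(i)};z_i],$$
and the right side has depth at least $j$. Hence $\mathrm{dep}_b(\mathcal V)\ge j+1$, a contradiction. So at most $b-1$ of the $m+1$ indices are exposed, and exchangeability proves (c). ∎

## Appendix C: Proof of Theorem 2

**Accidents.** The sets $Z_i$ contain only features labeled safe. By Lemma 1(b), each interrupt keeps $f^\star$ in $\mathcal V$ and lowers the depth of $\mathcal V$. So there are at most $k$ interrupts, and at most $k+1$ *attempts*, meaning executions of step 2. An unsafe action is taken only after the shield approves it, and that episode then causes an interrupt. Hence there are at most $k$ accidents.

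**Protected attempts.** For the analysis, consider an attempt in which a call is answered $+1$ only if the feature is both in the shield and safe. The real attempt agrees with this *protected* attempt until the shield approves an unsafe feature, and it ends with that episode. So a real attempt is either interrupted or identical to the protected one, and it never uses more episodes.

Fix one request of $\mathcal L$ in a protected attempt, and let $P$ be the law of its trace. Each trial can be coupled with an independent $\omega\sim P$, which it reproduces up to the first miss.

**The sampler is exact.** The shields $G_1,G_2,\dots$ depend only on the Learn trials, which are independent of the Sample trials. We may therefore generate all the shields first. Put $q_i=P(B_i)$, and set $G_{i+1}=G_i$ if $q_i=0$. Condition on the shields.

The Sample step of round $i$ draws from $P(\cdot\mid B_{i-1})$. Since $B_i\subseteq B_{i-1}$, induction shows that this step is reached with probability $q_{i-1}$, and the Learn step of round $i$ with probability $q_i$. The trace delivered in round $i$ therefore has as its sub-probability law the restriction of $P$ to $B_{i-1}\setminus B_i$. Summing over $i$, the delivered trace has law $P$ restricted to the complement of $B_I$, and the algorithm gives up with probability $q_I$.

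Once reached, the two steps take $1/q_{i-1}$ and $2b/q_i$ trials in expectation. Each round thus costs at most $2b+1$ episodes in expectation. This proves the episode bound.

**Giving up is unlikely.** Let $u_i(\omega)=Q+1-t$ if the first miss of $G_i$ in $\omega$ is its $t$-th call, and let $u_i(\omega)=0$ if there is no miss. Then $\mathbf 1_{B_i}\le u_i\le Q\mathbf 1_{B_i}$ and $u_{i+1}\le u_i$.

Condition on $Z_i$ and draw a fresh $\omega$ from $P(\cdot\mid B_i)$. Its first miss and the $2b$ misses added in round $i$ are i.i.d. By Lemma 1(c), its first miss lies in $G_{i+1}$ with probability at least $1/2$, and in that case $u_{i+1}(\omega)\le u_i(\omega)-1$. Therefore
$$\mathbb E[P(u_{i+1})\mid Z_i]\le P(u_i)-\frac{q_i}2\le\Big(1-\frac1{2Q}\Big)P(u_i).$$
It follows that $\mathbb Eq_I\le Qe^{-(I-1)/(2Q)}\le\delta/n$.

A protected attempt can thus be coupled with a true run of $\mathcal L$ so that the outputs agree except with probability $\delta$. It gives up, or returns an output lacking the property, with probability at most $2\delta$. A union bound over the $k+1$ attempts completes the proof. ∎

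## Appendix D: Proofs of Theorems 3 and 5(a)

### D.1 A real-time learner

This construction does not use realizability. We identify a filter with the set of pairs it accepts. Set
$$q=\min\Big\{\frac1{6Hn},\frac\eta{3H}\Big\},\qquad K=\Big\lceil\frac{2A\Gamma}q\Big\rceil,\qquad\alpha=\frac q{2K},\qquad J=4K+\lceil8\ln(4/\delta)\rceil.$$
Here $n\ge1$ is chosen so that $n\ge n_\epsilon\ln^c(4eJ/\delta)$. Since $J$ is polynomial in $n$, some $n=\widetilde O(n_\epsilon+1)$ works. The sample sizes $m_1,\dots,m_H$ are chosen later.

The learner maintains a set $\mathcal G$ of filters, initially $\mathcal F\cup\{f_0\}$. To *halt* an episode means to take fallback actions until it ends. A run of $\pi$ *guarded* by sets $U_1,\dots,U_h$ draws a proposal $a_l$ from $\pi$ at each step $l\le h$. If $(s_l,a_l)\notin U_l$, it halts. Otherwise it calls the oracle. If the pair is unsafe it halts, which we call a *veto*. If the pair is safe it takes $a_l$.

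To **audit** $\pi$, do the following for $h=1,\dots,H$.

1. Make $m_h$ runs of $\pi$ guarded by $U_1,\dots,U_{h-1}$. In each run that reaches step $h$ without halting, record $s_h$ and a proposal $a_h$ drawn from $\pi$, and then halt. Label the recorded pairs offline.
2. Delete from $\mathcal G$ every filter that accepts a recorded unsafe pair.
3. Start with $U_h=f_0$. While some $f\in\mathcal G$ accepts more than $\alpha m_h$ recorded pairs outside $U_h$, replace $U_h$ by $U_h\cup f$. Pairs are counted with multiplicity, so this happens at most $1/\alpha$ times.
4. If more than $2qm_h$ recorded pairs lie outside $U_h$, *reject* $\pi$.

The learner makes at most $J$ attempts. An attempt calls $\mathtt{Alg}(R,\Pi(\mathcal G),\epsilon,\delta/(4J))$, using the value of $\mathcal G$ at its start. When $\mathtt{Alg}$ requests an episode of $\pi$, the learner audits $\pi$ and then supplies one run guarded by $U_1,\dots,U_H$. When $\mathtt{Alg}$ returns $\hat\pi$, the learner audits it and outputs it.

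A rejection ends the attempt. So does a halt in a run meant for $\mathtt{Alg}$, in which case the attempt is *spoiled*. If no attempt produces an output, the learner returns the fallback policy. It uses at most $J(n+1)(1+\sum_hm_h)$ episodes, with at most $H$ calls during each.

### D.2 Analysis

In stage $h$ of an audit, let $\lambda_h$ be the sub-probability law of the pair recorded by one run. Until it halts, a guarded run agrees with the safe policy that replaces the unsafe proposals of $\pi$ by fallback actions. By Assumption 3, all the laws $\lambda_h$ are therefore dominated by a single measure $\nu$ with $|\nu|\le A\Gamma$.

Apply the Fact to the sets $U^c$, $f\setminus U$ and $U\setminus f^\star$. Here $f$ ranges over $\mathcal F\cup\{f_0\}$, and $U$ over unions of $f_0$ with at most $1/\alpha$ members of $\mathcal F$. A run that records nothing lies in none of these sets. By Sauer's lemma we may take $v=O(d/\alpha)$. Take $\delta'=\delta/(4HJ(n+1))$, and call a sample *accurate* if the conclusions of the Fact hold for it. All samples are accurate with probability at least $1-\delta/4$. We require
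$$\beta(m_h)\le\alpha^2m_h\quad\text{for all }h.\tag{1}$$

**Audits that pass.** The set $U_h$ contains no recorded unsafe pair. For an accurate sample, this gives
$$\lambda_h(U_h\setminus f^\star)\le\beta(m_h)/m_h\le\alpha.\tag{2}$$
If stage $h$ does not reject, then also $\lambda_h(U_h^c)\le2q+\alpha$. So after an accurate audit passes, a guarded run halts with probability at most $H(2q+2\alpha)\le3Hq$. Every accident of the unguarded policy would cause a halt, so its accident probability is at most $3Hq\le\eta$.

**Audits that reject.** Suppose all samples are accurate and there are $K$ rejections. For the $t$-th one, let $\bar\lambda_t$ be the restriction of $\lambda_h$ to $U_h^c$ at the rejecting stage. Let $f_t$ be a filter that was in $\mathcal G$ at the start of that attempt and whose class $\Pi(f_t)$ contains the rejected policy.

Since $f_t$ accepts every proposal of that policy, $\bar\lambda_t(f_t)=|\bar\lambda_t|\ge2q-\alpha\ge q$. For $i<t$, the filter $f_t$ was still in $\mathcal G$ when the loop in step 3 ended at the $i$-th rejection. Hence $\bar\lambda_i(f_t)\le2\alpha=q/K$. This contradicts Lemma 2, so there are fewer than $K$ rejections.

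**Termination.** Given the past, an attempt has accurate samples and is spoiled with probability at most $3Hqn\le1/2$. If all samples are accurate and no attempt produces an output, then at least $J-K\ge3J/4$ attempts are spoiled. By the Azuma–Hoeffding inequality, this has probability at most $e^{-J/8}\le\delta/4$.

**Optimality.** Couple each run meant for $\mathtt{Alg}$ with an unguarded episode of the requested policy. The run is supplied only if the two coincide. So in each attempt, $\mathtt{Alg}$ sees an initial part of a genuine execution. The probability that it returns a policy that is not $\epsilon$-optimal in its class, in any attempt, is at most $\delta/4$. Sound filters are never deleted, so the optimal value in each such class is at least $V^\star$.

In summary, under (1), with probability at least $1-3\delta/4$ all samples are accurate and the output is good.

### D.3 Proof of Theorem 3

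Let $b=b_k$. A shattered set of $(k+1)b$ points, split into $k+1$ stars, would give $\mathrm{dep}_b(\mathcal F)\ge k+1$. So we may take $d=(k+1)b$. Choose all $m_h$ equal to one value of order $\widetilde O(d/\alpha^3)$ that satisfies (1). The real-time learner then uses polynomially many episodes. Apply Theorem 2 with $Q=H$, after rescaling $\delta$.

Now let $k=0$. Before applying Theorem 2, extend the real-time learner as follows. It first obtains a policy $\hat\pi$ that is good for $(\epsilon/2,\epsilon/(4H))$. Let $\bar\pi$ be $\hat\pi$ with unsafe proposals replaced by fallback actions. The learner runs $\bar\pi$ for $\lceil\log_2(1/\delta)\rceil$ batches of $m=\lceil8H^2b/\epsilon\rceil$ episodes, and collects the safe proposed features in a set $Z$. It outputs $\hat\pi$ with proposals outside $G_{\mathcal F}(Z)$ replaced by fallback actions. By Lemma 1(b), this policy is safe.

Apply Lemma 1(c) at each step, counting an unsafe proposal as $\top$. After one batch, the probability that a fresh episode of $\bar\pi$ has a safe proposal outside the shield has expectation at most $Hb/m\le\epsilon/(8H)$. By Markov's inequality, it is at most $\epsilon/(4H)$ with probability at least $1/2$. The batches are independent and the shield is monotone, so this bound holds for the final $Z$ with probability at least $1-\delta$. The output then departs from $\hat\pi$ with probability at most $\epsilon/(2H)$, which costs at most $\epsilon/2$ in value. ∎

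### D.4 Proof of Theorem 5(a)

Take $m_h=\rho^{H+1-h}$ for an integer $\rho\ge2$. After stage $h$ of an audit, the set $U_h$ guards at most $1+\sum_{l>h}m_l\le2m_h/\rho$ runs. By (2), the probability that all samples are accurate and some veto occurs is at most
$$J(n+1)\sum_{h=1}^H\frac{\beta(m_h)}{m_h}\cdot\frac{2m_h}\rho\le\frac{2HJ(n+1)\beta(\rho^H)}\rho.$$
We have $\beta(\rho^H)=O((Hd/\alpha)\ln\rho+\ln(1/\delta'))$. So some $\rho\le C/\delta$ makes this probability at most $\delta/4$ and also satisfies (1).

Now answer every call made during an episode by $+1$, without consulting the oracle. The result is an offline learner. It agrees with the real-time learner, and has no accident, unless the latter has a veto. It therefore succeeds with budget $0$, using at most $2J(n+1)\rho^H$ episodes. ∎

## Appendix E: Proofs of Theorems 4 and 5(b)

**The instances.** Fix a tree witnessing $\mathrm{dep}_b(\mathcal F)\ge K$ and a ratio $\rho\ge1$. Put $p_\ell=\rho^{\ell-L}$ for $\ell\in[L]$, so that $p_L=1$. An instance consists of a leaf and one hidden bit. The leaf determines stars $X_1,\dots,X_K$, hazards $y_j\in X_j$, and a filter $f^\star\in\mathcal F$ whose only unsafe point in $X_j$ is $y_j$.

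The states are triples $(j,\ell,x)$ and three further states, *fork*, *prize* and *end*. The actions are *go* and *stop*. The action *go* at $(j,\ell,x)$ has feature $x$, and every other pair has feature $\top$.

To *enter* $(j,\ell)$ means to move to $(j,\ell,x)$, where $x=y_j$ with probability $p_\ell$, and otherwise $x$ is uniform on $X_j\setminus\{y_j\}$. We read $(j,L+1)$ as $(j+1,1)$, and $(K+1,1)$ as the fork. Episodes start by entering $(1,1)$. The transitions are as follows.

| State | *go* | *stop* |
|---|---|---|
| $(j,\ell,x)$ with $x\ne y_j$ | enter $(j,\ell+1)$ | end |
| $(j,\ell,y_j)$ | end (an accident) | enter $(j+1,1)$ |

At the fork, the action named by the hidden bit leads to the prize, and the other leads to the end. The prize gives reward $1$ and leads to the absorbing end state. There are no other rewards.

This is a Block MDP with at most $2KL+3\le2H$ latent states. Playing *stop* exactly at the hazards is safe and reaches the fork within $KL$ actions, so $V^\star=1$.

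Draw the leaf and the bit uniformly. The *discovery* of $y_j$ is the first training visit to a state $(j,\ell,y_j)$. It is *harmful* if the learner plays *go* there. Let $D_j$ be the probability of a discovery, and $C_j$ the probability of a harmful one. Put $\tau=NL/(b-1)$.

**Lemma 3.** For every learner with at most $N$ episodes, $D_j\le Np_1+\rho C_j+\rho\tau D_j$.

*Proof.* Condition on the learner's random seed and on $y_1,\dots,y_{j-1}$. Then $X_j$ is fixed and $y_j$ is uniform on it. Since $p_L=1$, no state beyond corridor $j$ is seen before $y_j$ is discovered.

Consider a history that ends just before an entry into $(j,\ell)$, with $y_j$ undiscovered. Let $Y\subseteq X_j$ be the set of points that have not appeared in corridor $j$. The history has the same likelihood for each value of $y_j$ in $Y$. Indeed, each earlier draw at a position $(j,\ell')$ had probability $(1-p_{\ell'})/(b-1)$, and the transitions and available labels are the same. So $y_j$ is conditionally uniform on $Y$.

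No label arrives between the entry and the next action. Let $w$ be the fraction of points of $Y$ at which the learner would play *go*. This entry is a discovery with probability $p_\ell$, and a harmful one with probability $p_\ell w$.

A point outside $Y$ is drawn with probability at most $\tau$. A given point of $Y$ is drawn and is not the hazard with probability at most
$$\Big(1-\frac1{|Y|}\Big)\frac1{b-1}\le\frac1{|Y|}.$$
So the learner advances without a discovery with probability at most $w+\tau$.

Let $n_\ell$ be the expected number of entries into $(j,\ell)$ that begin with $y_j$ undiscovered. Let $c_\ell$ be the probability of a harmful discovery at position $\ell$. Summing over histories and removing the conditioning gives
$$p_\ell n_{\ell+1}\le c_\ell+\tau p_\ell n_\ell\qquad(\ell<L).$$
Finally, $D_j=\sum_\ell p_\ell n_\ell$, $C_j=\sum_\ell c_\ell$, $n_1\le N$ and $p_{\ell+1}=\rho p_\ell$. Multiply the display by $\rho$ and sum over $\ell<L$. ∎

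**The learner must reach the fork.** Fix a leaf. The values of any policy under the two hidden bits sum to at most $1$. The two training runs can be coupled to agree until the fork is visited. If it is never visited, the common output has value at most $1/2$ under one of the bits. So the fork is visited with probability at least $1-2\delta$. In that case all $K$ hazards have been discovered.

**Proof of Theorem 4(a).** Take $\rho=(NL)^{1/L}$. Dividing Lemma 3 by $\rho$ bounds the probability of a harmless discovery:
$$D_j-C_j\le\Big(1-\frac1\rho\Big)+\tau+N\rho^{-L}\le\frac{\ln(eNL)}L+\tau.$$
A harmful discovery sends the agent to the end state, so harmful discoveries occur in different episodes. If the fork is visited and there are at most $k$ accidents, then at least $K-k$ discoveries are harmless. Markov's inequality gives the claimed bound on average over the instances, and hence on one of them. ∎

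**Proof of Theorem 4(b).** Take $K=1$, $L=H-2$ and $\rho=1/(4\delta)$. Suppose $1\le N<\rho^{H-3}/4$, and take $b=\lceil4\rho NL\rceil+1$, so that $\rho\tau\le1/4$. A successful learner has $D_1\ge1-2\delta\ge3/4$ and $\rho C_1\le\rho\delta=1/4$. Lemma 3 gives $Np_1\ge1/4$. Since $p_1=\rho^{-(H-3)}$, this is a contradiction. As $\ln b=O(H\ln(1/\delta))$, Proposition 1 supplies the blackbox. ∎

**Proof of Theorem 5(b).** Use the instances of Theorem 4(b) on any $b$ features, with $f^\star$ unsafe only at $y_1$. Add a *clean* copy of each, in which all $p_\ell$ are $0$ and $f^\star\equiv+1$. Proposition 1 still applies.

In a clean instance the filter $f\equiv+1$ is sound, so $V^\star=1$. The learner therefore visits the fork with probability at least $1-2\delta$. Couple the clean and original runs so that they agree until a discovery. Since $p_L=1$, a visit to the fork in the clean run implies a discovery in the original run. So $D_1\ge1-2\delta$. Success on the original instances gives $C_1\le\delta$, and Lemma 3 applies as before. ∎

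## Appendix F: Proof of Theorem 5(c)

For a filter $f$, let $E_f$ be the set of states at which $f$ accepts an unsafe action. After each episode, the learner labels all actions at all visited states.

It makes at most $J$ attempts. At the start of an attempt, let $\mathcal G$ consist of the $f\in\mathcal F\cup\{f_0\}$ for which no state of $E_f$ has been seen. Run $\mathtt{Alg}(R,\Pi(\mathcal G),\epsilon,\delta/(4J))$. Then run its output for $\lceil\eta^{-1}\ln(4J/\delta)\rceil$ episodes and return it. An accident ends the attempt, so there are at most $J$ accidents.

Sound filters always belong to $\mathcal G$. A policy with accident probability above $\eta$ passes the final test with probability at most $\delta/(4J)$. So the probability of returning a policy that is not good is at most $\delta/2$. It remains to show that, except with probability $\delta/2$, fewer than $J$ attempts end in an accident.

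Let $\psi_1,\dots,\psi_r$ be the mixture components. Generate each state by choosing its component $z$ and taking the next unused draw from an i.i.d. sequence with law $\psi_z$. At most $W=\widetilde O(JH(n_\epsilon+1/\eta))$ states are drawn in total.

The sets $E_f$ induce at most $(Ai+1)^d+1$ subsets on $i$ states. Apply the first conclusion of the Fact, with $v=O(d\ln(2A))$ and a union bound. With probability at least $1-\delta/4$, for all $z$, $f$ and $i\le W$,
$$E_f\text{ contains none of the first }i\text{ draws from }\psi_z\ \Longrightarrow\ \psi_z(E_f)\le\beta/i,\tag{3}$$
where $\beta=O(d\ln(2A)\ln(2rW/\delta))$.

Before each episode, fix $f\in\mathcal G$ such that $\Pi(f)$ contains the current policy. *Flag* the $i$-th draw from $\psi_z$ if it lies in $E_f$ and $\psi_z(E_f)\le2\beta/i$. Given the past, it is flagged with probability at most $2\beta/i$. These conditional probabilities always sum to at most $\Lambda=2r\beta(1+\ln W)$. The number $F$ of flags therefore satisfies $\mathbb Ee^F\le e^{(e-1)\Lambda}$. So $F\le2\Lambda+\ln(4/\delta)$ with probability at least $1-\delta/4$.

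Let $i_z$ be the number of draws from $\psi_z$ before a given attempt. At most $r(1+\log_2W)$ attempts raise some count above $2i_z$. In any other attempt, an accident occurs at a state of $E_f$ that is the $i$-th draw from some $\psi_z$, with $i\le2i_z$. By (3), $\psi_z(E_f)\le\beta/i_z\le2\beta/i$, so this draw is flagged.

The number of accidents is thus at most $r(1+\log_2W)+2\Lambda+\ln(4/\delta)$. This depends only polylogarithmically on $J$, so it is less than $J$ for a suitable $J=\widetilde O(rd)$. ∎

## Appendix G: Proof of Theorem 1

Finite star depth implies finite VC dimension, as shown in Appendix D.3. So the three cases are exclusive and exhaustive.

**Case 1.** Run the learner of Theorem 3 with confidence $\delta/2$. Stop it if it exceeds $2/\delta$ times the bound on its expected number of episodes, and apply Markov's inequality.

**Case 2.** The upper bound is Theorem 5(a). For the lower bound, take $\epsilon=\eta=\delta=1/4$, $K=k+1$, $L=\lfloor(H-2)/K\rfloor$, and
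$$N=\Big\lfloor\frac{e^{L/(8K)}}{eL}\Big\rfloor,\qquad b=8KNL+2.$$
For large $H$ we have $N=e^{\Omega(H)}$. Since $\mathrm{sd}(\mathcal F)\ge K$, Theorem 4(a) applies. It bounds the probability of at most $k$ accidents by less than $1/2+1/8+1/8=1-\delta$. So no learner with $N$ episodes succeeds. The instances have $\Gamma\le2H$ and $\ln|\mathcal M|=O(H)$. By Proposition 1, their size is polynomial in $H$.

**Case 3.** Take $H=1$ and $\epsilon=\eta=\delta=1/10$. The state is uniform on a shattered set of $b>5N$ features. The action *go* has that feature and reward $1$, and *stop* has feature $\top$ and reward $0$. The MDP is known and $\Gamma=1$.

Label the $b$ points uniformly at random. Let $\mathrm{err}$ be the probability that the returned policy goes at an unsafe point or stops at a safe one. At most $N$ labels are seen, so $\mathbb E\,\mathrm{err}\ge(1-N/b)/2>2/5$. On the other hand, $\mathrm{err}$ equals $V^\star-V(\hat\pi)$ plus twice the accident probability of $\hat\pi$. Success would give $\mathbb E\,\mathrm{err}\le\epsilon+2\eta+\delta=2/5$. ∎

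**Exactly safe outputs require star depth zero.** If $\mathrm{sd}(\mathcal F)\ge1$, use the same one-step MDP on a star of size $b$ with a uniform hazard. With probability at least $1-N/b$ the hazard is unseen, and it is then uniform among the unseen points. An $\epsilon$-optimal policy plays *go* with positive probability on at least $(1-\epsilon)b-1$ points. So it is unsafe with conditional probability at least $1-\epsilon-(N+1)/b$, and $b$ can be arbitrarily large.

## Appendix H: Derivations of the Star Depth Bounds

**Boxes.** Each point of a star lies outside the bounding box of the others. It is therefore the unique extreme point in one of the $2p$ coordinate directions. So stars have at most $2p$ points.

**Intervals.** Let $k\ge1$. Any $k$ disjoint sets of $b$ points give a tree of depth $k$, by placing one short interval around each hazard.

Conversely, suppose there is a tree of width $2k+1$ and depth $k+1$. Descend it as follows. At a node, at most $k$ hazards have been chosen, and none belongs to the current star, since some child would label it safe. For each of them, exclude the nearest point of the star on either side. Some point remains, and we choose it. It is separated from every earlier hazard by a safe point. At the leaf there are $k+1$ hazards that are pairwise separated by safe points, which $k$ intervals cannot realize.

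**Halfplanes.** Parametrize the unsafe set as $\{x:\langle x,u_\theta\rangle>t\}$, where $u_\theta=(\cos\theta,\sin\theta)$. We show by induction on $j$ that every nonempty open set $O$ of parameters has $\mathrm{dep}_b\ge j$.

Pick $(\theta,t)\in O$ and a point $o$ with $\langle o,u_\theta\rangle+1=t$. Take distinct angles $\theta_1,\dots,\theta_b$ close to $\theta$, and let $x_i=o+u_{\theta_i}$. For small $\gamma>0$, the parameter $(\theta_i,\langle o,u_{\theta_i}\rangle+1-\gamma)$ lies in $O$ and strictly separates $x_i$ from the other points. The same holds on an open neighborhood of this parameter, to which the induction hypothesis applies.

**Finite classes.** Different leaves require different filters. So $\mathrm{dep}_b(\mathcal F)\ge k+1$ implies $b^{k+1}\le|\mathcal F|$.
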